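\documentclass[12pt]{article}
\usepackage[margin=.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\ex}{\operatorname{ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Polynomial Lower Bounds for Approximating High-Order Tensor Norms under a Large-Alphabet Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive polynomial lower bounds for tensor norm approximation from a worst-case assumption. The assumption is a large-alphabet form of the gap exponential time hypothesis (Gap-ETH). It states that satisfiable bounded-degree constraint systems, with $m$ constraints over an alphabet of size $h$, cannot be distinguished from far-from-satisfiable ones in time $2^{O(m\sqrt{\log h})}$. It implies Gap-ETH and is not known to follow from it. Under this assumption there is a constant $c>0$ such that, for every sufficiently large fixed order $d$, no polynomial-time algorithm approximates the spectral norm or the cut norm of order-$d$ tensors in dimension $p$ within a factor $p^{cd}$. The published worst-case lower bounds known to us are subpolynomial in $p$, and the published polynomial ones rest on average-case conjectures.

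The proof consists of two unconditional reductions. The first uses the polynomial Freiman--Ruzsa theorem to show that the spectral norm of an explicit fixed-order tensor determines, up to an additive error $\eta n$, the largest dimension of a subspace of $\F_5^n$ on which a fixed number of bilinear and trilinear forms vanish. The second uses Kneser's theorem for linear codes to encode a constraint system in such forms, with only $O(\sqrt{\log h})$ dimensions per constraint. The constant $c$ is small, and small orders such as $d=3$ are not covered.
\end{abstract}

\section{Introduction}\label{sec:intro}

{\it Tensor norm approximation} is poorly understood in the worst case. Let $\|\cdot\|$ be a norm on order-$d$ tensors in dimension $p$, and suppose that an algorithm $f_p$ satisfies
\begin{equation}\label{eq_approx}
\rho_{f,p}^{-1}\|T\|\le f_p(T)\le\zeta_{f,p}\|T\|
\qquad\text{for every }T,
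\end{equation}
with $\rho_{f,p},\zeta_{f,p}\ge1$. Following \cite{thz}, we call $\gamma_{f,p}=\rho_{f,p}\zeta_{f,p}$ its distortion. For the tensor spectral and cut norms, that paper obtains lower bounds of order $p^{d/4-1/2}$, up to logarithmic factors, on the distortion of polynomial-time algorithms. Its tool is a {\it reverse detection--estimation gap} in a planted model, and its bounds are conditional on low-degree conjectures for the models in question.

Those conjectures assert that a specific random tensor problem is hard. It is natural to ask whether polynomial inapproximability can instead be traced to the worst-case hardness of constraint satisfaction. The published reductions of this kind give only factors $p^{o(1)}$. One difficulty is that a Euclidean unit vector need not be spread out. A vector meant to encode a global assignment can put all of its mass on a small, locally satisfiable part of the instance, and its normalization then rewards it for doing so.

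This paper gives a reduction that avoids the difficulty. It forces the relevant vectors to live on linear subspaces over a finite field, and it rewards them according to the size of the subspace.

\subsection{Main contributions}

We prove one conditional lower bound through two unconditional reductions.

\paragraph{Polynomial lower bounds from a worst-case assumption.}
Consider binary constraint systems with $m$ constraints over an alphabet of size $h$, in which every variable occurs at most $D$ times. Exhaustive search takes time $2^{O(m\log h)}$. Our assumption is that, for some fixed $D$ and $\varepsilon$, time $2^{O(m\sqrt{\log h})}$ does not suffice to distinguish satisfiable systems from those in which every assignment violates $\varepsilon m$ constraints. Under this assumption, Theorem~\ref{thm_main} gives $c>0$ and $d_0$ such that, for each fixed $d\ge d_0$, every polynomial-time approximator of the tensor spectral norm or the tensor cut norm satisfies
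\[
\gamma_{f,p}>p^{cd}\qquad\text{for infinitely many }p.
\]
Distortion $O_d(p^{d/2-1})$ is achievable in polynomial time for both norms. Under the assumption, the optimal distortion for large $d$ is therefore $p^{\Theta(d)}$.

\paragraph{A general reduction from vanishing subspaces.}
For a system $\Phi$ of $r$ bilinear and trilinear forms on $\F_5^n$, let $\nu(\Phi)$ be the largest dimension of a subspace on which all of them vanish. For fixed $r$ and $\eta$ and large $n$, Theorem~\ref{thm_framework} gives an explicit complex tensor $T$ of dimension $5^n$ and order $O(r^3/\eta)$ with
\[
5^{\nu(\Phi)/2}\le\|T\|\le5^{\nu(\Phi)/2+\eta n}.
\]
The tensor has $2^{O(n)}$ entries, although its norm solves a search problem over $2^{\Theta(n^2)}$ subspaces. A gap of order $n$ in $\nu$ becomes a polynomial gap in the norm.

\paragraph{A linear gap for the vanishing dimension.}
Theorem~\ref{thm_gap} reduces the gap problem above to polynomially many systems of $679$ forms in dimension $n=O(m\sqrt{\log h})$, with a gap of order $\varepsilon n/D$ in $\nu$. The trilinear forms force a large vanishing subspace to describe a permutation, and the permutation selects an assignment. The saving over exhaustive search arises because a symbol of $\log h$ bits can be stored in a square matrix of side $O(\sqrt{\log h})$.

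\vspace{\baselineskip}

The lower bound has three limitations. The assumption is stronger than Gap-ETH, and we do not derive it from a standard hypothesis; see Section~\ref{sec:assumption}. The order $d$ must be a large constant. The constant $c$ is far below the value $1/4$ obtained from reverse gaps.

\subsection{Related literature}

\paragraph{Worst-case hardness of tensor norms.}
Computing the spectral norm is NP-hard from order three onward \citep{hl}. For multiplicative approximation, the closest earlier results are those of \cite{hm} and \cite{bbhksz}. They use tests for product states and, under the exponential time hypothesis, rule out factors $\exp((\log p)^{1/2-\varepsilon})$ already at order four. For cubic optimization over the hypercube, which is equivalent up to constants to the order-three cut norm, \cite{hv} rule out factors $\exp((\log p)^{1-\varepsilon})$ unless NP has quasi-polynomial-time algorithms. These results use weaker assumptions than ours and apply at small orders, but their factors are subpolynomial. \cite{ht} give a recent account for the related $2\to q$ norms.

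\paragraph{Average-case evidence and algorithms.}
\cite{fk} connected the tensor spectral norm with planted clique, and \cite{thz} give a general method for turning detection hardness into lower bounds for norm approximation. Polynomial-time algorithms with distortion $O_d(p^{d/2-1})$ are given by \cite{kn} and \cite{hlz10,hlz13}. \cite{bgglt} study the trade-off between distortion and running time.

\paragraph{Constraint satisfaction over large alphabets.}
Gap-ETH is due to \cite{dinur} and \cite{mr}. The dependence of exponential running times on the alphabet is studied by \cite{traxler} and \cite{marx}. Our second reduction guesses how often each value is used, so that an assignment becomes a permutation. We take this idea from the lower bound of \cite{cygan} for subgraph isomorphism.

\paragraph{Additive combinatorics and isotropic subspaces.}
For alternating bilinear forms, $\nu$ is the isotropic number studied by \cite{bei} as a linear analogue of the independence number. The basic matrix in our first reduction comes from the map $(a,b)\mapsto(a+b,a-b)$, a discrete beam splitter as in \cite{bgj}. Its analysis uses the Gowers $U^3$ norm in the Euclidean normalization \citep{et}. The polynomial Freiman--Ruzsa theorem \citep{ggmt} was applied in this normalization to stabilizer testing by \cite{ad} and \cite{bvh}, and Lemma~\ref{lem_blocks} is a coarse relative of their inverse theorems. The step that is new to our knowledge is to chain such matrices so that an $\ell_1$ bound gained at one place survives to the end.

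\subsection{Notation}

Throughout, $\F=\F_5$, $\chi(t)=e^{2\pi\mathrm it/5}$ for $t\in\F$, and $[m]=\{1,\ldots,m\}$. We write $\mathbf 1_A$ for the indicator vector of a set and $I_{\{\cdot\}}$ for the indicator of a statement. For a complex matrix $R$, the matrix $|R|$ has the absolute values of the entries of $R$, and $\|R\|_{a\to b}$ is the operator norm from $\ell_a$ to $\ell_b$. Over $\F$, the symbol $\langle\cdot,\cdot\rangle$ denotes the standard bilinear form and $\circ$ the coordinatewise product. For subspaces, $V\circ W$ is the span of all products $v\circ w$. A \emph{form} always means a bilinear or trilinear form. The symbols $c_0,C_0,C_1,\ldots$ denote absolute positive constants.

\subsection{Organization}

Section~\ref{sec:framework} relates the spectral norm to vanishing subspaces. Section~\ref{sec:csp} states the assumption and encodes constraint systems by forms. Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{sec:lemmas} lists the published results that we use, and Appendix~\ref{sec:proofs} contains the remaining proofs.

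\section{Motivating Example and the General Framework}\label{sec:framework}

\subsection{Tensor norms and approximation guarantees}

For a real or complex multilinear function $T$ of $d$ vectors, let
\[
\|T\|=\sup\bigl\{|T(x_1,\ldots,x_d)|:\|x_1\|_2=\cdots=\|x_d\|_2=1\bigr\},
\]
where the vectors range over the field of $T$. Our lower bounds concern two norms of real tensors in dimension $p$. They are the spectral norm of a symmetric tensor and the normalized cut norm of an arbitrary tensor:
\[
\|T\|_s=\sup_{\|x\|_2=1}|\langle T,x^{\otimes d}\rangle|,
\qquad
\|T\|_{\square,d}=p^{-d/2}\max_{I_1,\ldots,I_d\subseteq[p]}|T(\mathbf 1_{I_1},\ldots,\mathbf 1_{I_d})|.
\]
An \emph{approximator} is a single, possibly randomized, polynomial-time algorithm that satisfies \eqref{eq_approx} with probability at least $2/3$ on every rational input. Its approximation factors need not be computable.

\subsection{A tensor that measures the size of a subspace}\label{sec:example}

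Let $N=5^n$, and index vectors in $\C^N$ by $\F^n$. For $f,g\in\C^N$, define the matrix
\[
R_{f,g}(a,b)=f(a+b)\,g(a-b),\qquad a,b\in\F^n.
\]
This matrix is bilinear in $(f,g)$ and has two useful properties. First, Cauchy--Schwarz bounds every row sum and column sum of $|R_{f,g}|$ by $\|f\|_2\|g\|_2$. By Schur's test,
\begin{equation}\label{eq_contraction}
\bigl\||R_{f,g}|\bigr\|_{1\to1}\le\|f\|_2\|g\|_2,
\qquad
\bigl\||R_{f,g}|\bigr\|_{2\to2}\le\|f\|_2\|g\|_2.
\end{equation}
Second, if $V$ is a subspace and $\psi_V=|V|^{-1/2}\mathbf 1_V$, then
\begin{equation}\label{eq_projector}
R_{\psi_V,\psi_V}=\psi_V\psi_V^\top,
\end{equation}
because $a+b$ and $a-b$ both lie in $V$ exactly when $a$ and $b$ do.

Now apply a product of such matrices to a unit vector and add the coordinates of the result. If every argument equals $\psi_V$, the answer is $\sqrt{|V|}$, so larger subspaces give larger values. The indices summed over in the matrix product then behave as independent uniform points of $V$. Inserting a phase that depends on these points has no effect when the phase is trivial on $V$, and it causes cancellation when the phase is far from trivial.

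\subsection{The general reduction}

\begin{definition}[Vanishing dimension]
Let $\Phi=(\Phi_1,\ldots,\Phi_r)$ be a system of forms on $\F^n$. A form vanishes on a subspace $V$ if it is zero whenever all its arguments lie in $V$. The vanishing dimension $\nu(\Phi)$ is the largest dimension of a subspace on which every $\Phi_i$ vanishes.
\end{definition}

Set $L=6r$. For $N\times N$ matrices $R_1,\ldots,R_L$, define the \emph{segment}
\begin{equation}\label{eq_segment}
S[R_1,\ldots,R_L](a_L,a_0)
=\sum_{a_1,\ldots,a_{L-1}\in\F^n}
\chi\Bigl(\sum_{i=1}^r\Phi_i(a_{6i-5},a_{6i-3},a_{6i-1})\Bigr)
\prod_{l=1}^LR_l(a_l,a_{l-1}),
\end{equation}
where a bilinear form ignores its third argument. Entrywise,
\begin{equation}\label{eq_domination}
\bigl|S[R_1,\ldots,R_L]\bigr|\le|R_L|\cdots|R_1|.
\end{equation}
Given $q\ge1$ and vectors $z,f_{jl},g_{jl}\in\C^N$ for $j\in[q]$ and $l\in[L]$, put
\[
S_j=S[R_{f_{j1},g_{j1}},\ldots,R_{f_{jL},g_{jL}}],
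\qquad
T_{\Phi,q}(z,f_{11},g_{11},\ldots,f_{qL},g_{qL})=\sum_{a\in\F^n}(S_q\cdots S_1z)(a).
\]
This is a complex tensor of order $12rq+1$. The coordinates of its arguments determine all the summation indices, so each entry is zero or a fifth root of unity. For fixed $r$ and $q$, it can be written down in time polynomial in $N$.

\begin{theorem}[Spectral norm and vanishing dimension]\label{thm_framework}
Fix $r\ge1$ and $\eta\in(0,1)$. There is an integer $q=O(r^2/\eta)$ such that, for all sufficiently large $n$ and every system $\Phi$ of $r$ forms on $\F^n$,
\[
5^{\nu(\Phi)/2}\le\|T_{\Phi,q}\|\le N^{\eta}\,5^{\nu(\Phi)/2}.
\]
\end{theorem}

The upper bound must hold for arbitrary complex vectors. It rests on two decompositions, proved in Sections~\ref{sec:proof_blocks} and~\ref{sec:proof_segment}. Call a matrix a \emph{$K$-block} if, for some subspace $V$, it is supported on a product of two cosets of $V$ and its entries are at most $K/|V|$ in absolute value.

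\begin{lemma}[Block decomposition]\label{lem_blocks}
Let $f,g$ be unit vectors, let $\delta\in(0,1)$, and put $K=(2n/\delta)^{C_2}$. Then $R_{f,g}$ is a sum of matrices with disjoint supports. At most $K$ of them are $K$-blocks, and the only other one, $R^\circ$, satisfies $\||R^\circ|\|_{2\to2}\le\delta$.
\end{lemma}

\begin{proposition}[Segment decomposition]\label{prop_segment}
Let $S=S[R_{f_1,g_1},\ldots,R_{f_L,g_L}]$ for unit vectors $f_l,g_l$, and let $\delta\in(0,1)$. Then $S=S'+S''$ with
\[
\|S'\|_{2\to1}\le(2n/\delta)^{C_3r^2}\,5^{\nu(\Phi)/2},
\qquad
\|S''\|_{2\to2}\le(L+1)\delta.
\]
\end{proposition}

One segment is not enough. The final summation can magnify the error $S''$ by $\sqrt N$, and taking $\delta$ as small as $N^{-1/2}$ ruins the bound on $S'$. Along a chain of segments, however, the errors multiply while the cost of $S'$ is paid only once.

\begin{proof}[Proof of Theorem~\ref{thm_framework}]
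Let all the forms vanish on a subspace $V$ of dimension $\nu=\nu(\Phi)$, and take every argument equal to $\psi_V$. By \eqref{eq_projector}, only points of $V$ contribute to \eqref{eq_segment}, and there the phase equals one. Hence $S_j=\psi_V\psi_V^\top$ for every $j$, and the value of the tensor is $\sqrt{|V|}=5^{\nu/2}$.

For the upper bound, put
\[
\delta=N^{-\eta/(2C_3r^2)},\qquad q=\lceil2C_3r^2/\eta\rceil.
\]
Then $\delta^q\le1/N$, and $(L+1)\delta\le1$ for large $n$. Fix unit arguments and write $S_j=S_j'+S_j''$ by Proposition~\ref{prop_segment}. Telescoping gives
\[
S_q\cdots S_1=S_q''\cdots S_1''+\sum_{j=1}^q(S_q\cdots S_{j+1})\,S_j'\,(S_{j-1}''\cdots S_1'').
\]
In the $j$th summand, the right-hand product is a contraction on $\ell_2$. The left-hand product is a contraction on $\ell_1$, by \eqref{eq_contraction} and \eqref{eq_domination}. Therefore
\[
\|S_q\cdots S_1z\|_1
\le\sqrt N\,(L+1)^q\delta^q+\sum_{j=1}^q\|S_j'\|_{2\to1}
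\le\frac{(L+1)^q}{\sqrt N}+q(2n)^{C_3r^2}N^{\eta/2}\,5^{\nu/2}.
\]
This is at most $N^\eta5^{\nu/2}$ once $n$ is large in terms of $r$ and $\eta$.
\end{proof}

\section{Constraint Satisfaction and Vanishing Dimension}\label{sec:csp}

\subsection{The hardness assumption}\label{sec:assumption}

An instance of $\operatorname{GapCSP}(h,D,\varepsilon)$ has variables taking values in $[h]$ and a list of $m$ constraints. Each constraint is an ordered pair of distinct variables together with an arbitrary relation $\mathcal R\subseteq[h]^2$. Each variable occurs in at most $D$ constraints. The task is to distinguish satisfiable instances from those in which every assignment violates at least $\varepsilon m$ constraints.

Let $s(h,D,\varepsilon)$ be the infimum of all $s$ for which a bounded-error randomized algorithm solves this problem in time $O(2^{sm})$. The parameters $h,D,\varepsilon$ are fixed as $m\to\infty$. Exhaustive search gives $s(h,D,\varepsilon)\le2\log_2h$. In its bounded-degree formulation, Gap-ETH says that $s(h,D,\varepsilon)>0$ for some choice of the parameters.

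\begin{assumption}[Large-alphabet Gap-ETH]\label{assump}
There exist $D$ and $\varepsilon>0$ such that
\[
\limsup_{h\to\infty}\frac{s(h,D,\varepsilon)}{\sqrt{\log h}}=\infty.
\]
\end{assumption}

The assumption can be compared with Gap-ETH over a fixed alphabet $[h_0]$. Call an instance a \emph{$K$-lift} if its variables are given in fibers of size $K$ and its constraints are given in perfect matchings between pairs of fibers. The relations remain arbitrary. Let $s_K$ be the exponent of $\operatorname{GapCSP}(h_0,D,\varepsilon)$ restricted to $K$-lifts.

\begin{proposition}[A sufficient condition]\label{prop_lifts}
We have $s(h_0^K,D,\varepsilon)\ge Ks_K$. Hence Assumption~\ref{assump} holds if $\limsup_K\sqrt K\,s_K=\infty$. In particular, it holds if Gap-ETH is true for $K$-lifts with an exponent independent of $K$.
\end{proposition}

\begin{proof}
Regard each fiber as one variable and each matching as one constraint. This gives $m/K$ constraints over an alphabet of size $h_0^K$, with degree at most $D$, and it preserves satisfiability. An assignment that violates $\varepsilon m$ of the original constraints violates at least $\varepsilon m/K$ of the new ones.
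\end{proof}

\begin{remark}[Relation to Gap-ETH]
For a general instance, merging $K$ variables into one multiplies the degree by $K$ and does not reduce the number of constraints. This is why Gap-ETH alone does not give Assumption~\ref{assump} by the usual grouping argument. We know of no other derivation, and the assumption should be regarded as a separate hypothesis.
\end{remark}

\subsection{The gap for the vanishing dimension}\label{sec:construction}

\begin{theorem}[Gap reduction]\label{thm_gap}
Fix $h\ge2$, $D\ge1$, and $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm maps each instance of $\operatorname{GapCSP}(h,D,\varepsilon)$ with sufficiently large $m$ to an integer $M$ and a list of systems, where $m\le M\le C_4m\sqrt{\log h}$. Each system consists of $679$ forms on $\F^{39M}$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If the instance is satisfiable, then $\nu(\Phi)\ge19M$ for some system in the list.
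\item If every assignment violates at least $\varepsilon m$ constraints, then $\nu(\Phi)\le(19-c_0\varepsilon/D)M$ for every system in the list.
\end{enumerate}
The degree of the polynomial may depend on $h$.
\end{theorem}

We describe the construction here and prove the theorem in Section~\ref{sec:proof_gap}.

\paragraph{Batches.}
Let $b=\lceil\sqrt{3\log_5h}\,\rceil$. Choose a prime $\ell\equiv1\pmod{2b}$ that is large in terms of $h$, and let $\Gamma=\mathrm{SL}_2(\F_\ell)$, with the generators $\alpha_1,\alpha_2$ of Lemma~\ref{lem_expander}. Since $|\Gamma|=\ell(\ell^2-1)$, we can write $|\Gamma|=2bt$.

Add fewer than $t$ trivial constraints on fresh variables so that the constraints divide into $k$ \emph{batches} of size $t$. Every constraint contains two \emph{occurrences} of variables, so the set of occurrences is $\mathcal E=[k]\times[2t]$. Let $\sigma$ be a permutation of $\mathcal E$ that has one cycle for each variable, consisting of the occurrences of that variable. After fixing a bijection between $[2t]\times[b]$ and $\Gamma$, we have two descriptions of the same set,
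\[
X=\mathcal E\times[b]=[k]\times\Gamma,\qquad M=|X|=2btk.
\]
The permutation $\sigma$ acts on $X$ by $\sigma(e,i)=(\sigma e,i)$. The group acts by $(u,y)\alpha=(u,y\alpha)$.

\paragraph{Tables.}
The \emph{type} $\theta(u)$ of batch $u$ is the sequence of its $t$ relations. There are $2^{h^2t}$ possible types. A \emph{record} is a type together with $2t$ values in $[h]$, consisting of one satisfying pair for each relation. A \emph{table} is a sequence of $k$ records, sorted in a fixed order. The number of possible records depends only on $h$, so there are polynomially many tables. The algorithm outputs one system for each table.

Fix a table. Write $\theta'(u)$ for the type of its $u$th record. For $e=(u,j)\in\mathcal E$, write $\lambda'(e)$ for the $j$th value in that record.

\paragraph{Matrix labels.}
For a matrix $Y$ indexed by $\Gamma$ and $\omega\in\Gamma$, let $Y^\omega(y,y')=Y(\omega y,\omega y')$.

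\begin{lemma}[Separated labels]\label{lem_labels}
There are matrices $Z_1,\ldots,Z_h\in\F^{b\times b}$ such that $\rank(Z_\lambda-Z_{\lambda'})>b/3$ whenever $\lambda\ne\lambda'$. If $\ell$ is large in terms of $h$, there are also matrices $Y_\theta\in\F^{\Gamma\times\Gamma}$, one for each type, such that $\rank(Y_\theta-Y_{\theta'}^\omega)>|\Gamma|/5$ unless $\theta=\theta'$ and $\omega=1$.
\end{lemma}

These matrices have constant size and can be found by exhaustive search. Form the block-diagonal matrices
\[
Y=\bigoplus_{u\in[k]}Y_{\theta(u)},\qquad
Y'=\bigoplus_{u\in[k]}Y_{\theta'(u)},\qquad
Z'=\bigoplus_{e\in\mathcal E}Z_{\lambda'(e)},
\]
all indexed by $X$. Define also $(\Pi_jv)(x)=v(x\alpha_j)$ and $(\Pi_\sigma v)(x)=v(\sigma x)$.

\paragraph{The forms.}
Let $\Omega$ be the disjoint union of three copies $X_1,X_2,X_3$ of $X$, and write $v=(v_1,v_2,v_3)$ for $v\in\F^\Omega$. Define seven bilinear forms on $\F^\Omega$:
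\begin{align*}
\beta_1(v,v')&=\langle v_1,v_1'\rangle-\langle v_2,v_2'\rangle,
&\beta_2(v,v')&=\langle v_1,v_1'\rangle-\langle v_3,v_3'\rangle,\\
\beta_3(v,v')&=\langle v_1,\Pi_1v_1'\rangle-\langle v_2,\Pi_1v_2'\rangle,
&\beta_4(v,v')&=\langle v_1,\Pi_2v_1'\rangle-\langle v_2,\Pi_2v_2'\rangle,\\
\beta_5(v,v')&=\langle v_1,\Pi_\sigma v_1'\rangle-\langle v_3,v_2'\rangle,
&\beta_6(v,v')&=\langle v_1,Yv_1'\rangle-\langle v_2,Y'v_2'\rangle,\\
\beta_7(v,v')&=\langle v_2,Z'v_2'\rangle-\langle v_3,Z'v_3'\rangle.
\end{align*}
The system $\Phi$ is defined on $(\F^\Omega)^{13}=\F^{39M}$. Write an element of this space as $(v^1,\ldots,v^7,w^1,\ldots,w^6)$, and mark second and third arguments by a tilde and a hat. The system consists of the forms
\begin{equation}\label{eq_system}
\beta_a(v^i,\tilde v^j),\qquad
\langle v^i,\tilde w^l\rangle,\qquad
\langle v^i\circ\tilde v^j,\hat w^l\rangle,
\qquad a,i,j\in[7],\quad l\in[6].
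\end{equation}
There are $343+42+294=679$ of them.

The last two families penalize the failure of a subspace $V\subseteq\F^\Omega$ to be closed under multiplication. We measure this failure by
\[
\ex(V)=\dim(V+V\circ V)-\dim V.
\]
The next lemma turns a nearly closed subspace into a partition. For a partition $\mathcal P$ of $\Omega$, let $\mathcal H_{\mathcal P}$ be the space of vectors that are constant on every part.

\begin{lemma}[From subspaces to partitions]\label{lem_partition}
For every subspace $V\subseteq\F^\Omega$, there is a partition $\mathcal P$ of $\Omega$ with at least $\dim V-\ex(V)$ parts such that every bilinear form vanishing on $V$ has rank at most $2\ex(V)+2$ on $\mathcal H_{\mathcal P}$.
\end{lemma}

The forms $\beta_1$ and $\beta_2$ then force most parts to be triples $\{x,Px,Qx\}$, with one point in each copy of $X$. The forms $\beta_3$, $\beta_4$, and $\beta_6$ force $P$ to match batches with records of the same type. Finally, $\beta_5$ forces $Q=P\sigma$, and $\beta_7$ checks that consecutive occurrences of a variable receive the same value. Lemmas~\ref{lem_labels} and~\ref{lem_partition} are proved in Section~\ref{sec:proof_small}.

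\section{Computational Lower Bounds}\label{sec:lower}

\begin{theorem}[Conditional lower bound for tensor spectral and cut norms]\label{thm_main}
For every $D\ge1$ and $\varepsilon\in(0,1)$, there are $d_0=O(D/\varepsilon)$ and $c=\Omega(\varepsilon^2/D^2)$ with the following property. Suppose that, for some fixed $d\ge d_0$, the order-$d$ spectral norm $\|\cdot\|_s$ or cut norm $\|\cdot\|_{\square,d}$ has an approximator with $\gamma_{f,p}\le p^{cd}$ for all large $p$. Then
\[
s(h,D,\varepsilon)=O(\sqrt{\log h})\qquad\text{as }h\to\infty.
\]
Consequently, if Assumption~\ref{assump} holds with $D$ and $\varepsilon$, then for each fixed $d\ge d_0$, every approximator of either norm has $\gamma_{f,p}>p^{cd}$ for infinitely many $p$.
\end{theorem}

\begin{proof}
Put $\eta=c_0\varepsilon/(156D)$. Take $q$ from Theorem~\ref{thm_framework} with $r=679$, and let $d_0=12rq+1$ and $c=\eta/(10d_0)$. None of these constants depends on $h$.

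Fix $h$ and apply Theorem~\ref{thm_gap} to an instance with large $m$. Write $N=5^{39M}$ and $B=5^{19M/2}$. By Theorem~\ref{thm_framework}, some tensor $T_{\Phi,q}$ has norm at least $B$ in the satisfiable case. In the other case, each has norm at most
\[
N^\eta B\,5^{-c_0\varepsilon M/(2D)}=BN^{-\eta}.
\]

We next pass to real tensors of order $d$. Let $j=\lfloor d/d_0\rfloor\ge d/(2d_0)$. Take the outer product of $j$ copies of $T_{\Phi,q}$ and $d-jd_0$ coordinate vectors. Its norm is $\|T_{\Phi,q}\|^j$. Its real part is a real multilinear function $T$ on $\C^N=\R^{2N}$. It has the same norm, because one argument can be multiplied by a phase.

For the spectral norm, regard $T(x_1,\ldots,x_d)$ as a homogeneous polynomial on $\R^{2dN}$. By the arithmetic--geometric mean inequality, its symmetric tensor has spectral norm $d^{-d/2}\|T\|$.

For the cut norm, construct a four-wise independent list of sign vectors $u_1,\ldots,u_p\in\{\pm1\}^{2N}$ with $p=O(N^2)$ \citep{abi}. Its second and fourth moments give
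\[
\frac{\|y\|_2}{\sqrt3}\le\frac1p\sum_{i=1}^p|\langle u_i,y\rangle|\le\|y\|_2,\qquad y\in\R^{2N}.
\]
The middle term is the support function of $\{p^{-1}\sum_ix_iu_i:x\in[-1,1]^p\}$. This set therefore lies between the Euclidean balls of radii $1/\sqrt3$ and $1$. Let $T'$ have entries $T(u_{i_1},\ldots,u_{i_d})$. Its maximum over $[-1,1]^p$ in each mode lies between $3^{-d/2}p^d\|T\|$ and $p^d\|T\|$. This maximum is attained at sign vectors, and a sign vector is a difference of two indicators. Hence
\[
2^{-d}3^{-d/2}p^{d/2}\|T\|\le\|T'\|_{\square,d}\le p^{d/2}\|T\|.
\]

For either norm, we have obtained tensors in dimension $p=O_d(N^2)$ and two known thresholds that separate the cases. Their ratio is $\Omega_d(N^{\eta j})\ge\Omega_d(N^{5cd})$. Since $\|T\|\ge1$, rounding the entries to $O_d(\log p)$ binary places preserves this ratio up to a constant factor. Both approximation factors are at most $\gamma_{f,p}$, and $\gamma_{f,p}^2\le p^{2cd}=O_d(N^{4cd})$. For large $m$, comparing the output of the approximator with the geometric mean of the two thresholds therefore decides the instance. Taking medians of $O_h(\log m)$ independent runs makes all comparisons correct with probability at least $2/3$.

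The total running time is $m^{O_h(1)}N^{O(1)}$, where the exponent of $N$ depends only on $d$ and the approximator. Since $\log N=O(m\sqrt{\log h})$, this proves the theorem.
\end{proof}

\begin{remark}[Nuclear norm]
Dualizing a norm-valued approximator of the tensor nuclear norm gives an approximator of the spectral norm with the same distortion, provided that the dual is computable in polynomial time \citep{thz}. Under Assumption~\ref{assump} and for $d\ge d_0$, the lower bound therefore also holds for these efficiently dualizable approximators.
\end{remark}

\section{Discussion}\label{sec:discussion}

Reverse detection--estimation gaps explain polynomial inapproximability through the difficulty of detecting a planted signal. Theorem~\ref{thm_main} gives a second explanation for tensors of high fixed order, and it involves no input distribution. An approximator with a small enough polynomial distortion would reduce the exponent of exhaustive search from $\log h$ to $\sqrt{\log h}$ for the corresponding bounded-degree gap problem.

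The main open question is whether Gap-ETH itself suffices. By Theorem~\ref{thm_framework}, it would be enough to prove that a linear gap in the vanishing dimension of a fixed number of forms cannot be decided in time $2^{O(n)}$. Our encoding spends at least one dimension on every constraint, so a new encoding would be needed. This route is unlikely to give NP-hardness, because all subspaces of $\F^n$ can be enumerated in time $N^{O(\log N)}$.

Two quantitative questions also remain. The order $d_0$ is large because many segments are needed to suppress the error in Proposition~\ref{prop_segment}, and we do not know how to reduce the order while keeping a polynomial gap. We also do not know whether any worst-case assumption yields the exponent $d/4-1/2$.

\appendix

\section{Additional Lemmas}\label{sec:lemmas}

The four lemmas in this section are known. For $A\subseteq\F^n$, let $E(A)$ be its additive energy, the number of triples $(x,s,t)$ such that $x$, $x+s$, $x+t$, and $x+s+t$ all lie in $A$.

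\begin{lemma}[Large energy]\label{lem_pfr}
Let $\kappa\in(0,1/2]$, and let $A\subseteq\F^n$ be nonempty with $E(A)\ge\kappa|A|^3$. Then some coset of a subspace $V$ with $|V|\le|A|$ contains at least $\kappa^{C_0}|A|$ points of $A$.
\end{lemma}

Indeed, the Balog--Szemer\'edi--Gowers theorem \citep[Section~2.5]{tv} gives $A'\subseteq A$ with $|A'|\ge\kappa^{O(1)}|A|$ and $|A'+A'|\le\kappa^{-O(1)}|A'|$. The polynomial Freiman--Ruzsa theorem in bounded torsion \citep{ggmt} covers $A'$ by $\kappa^{-O(1)}$ cosets of a subspace of size at most $|A'|$.

For a form $\Psi$ and a subspace $U$, let $\bias_U(\Psi)$ be the mean of $\chi(\Psi)$ over independent uniform arguments in $U$. Averaging over one argument shows that it is a real number in $(0,1]$.

\begin{lemma}[Large bias]\label{lem_bias}
There is $C_1\ge1$ such that every form $\Psi$ vanishes on a subspace of $U$ of index at most $\bias_U(\Psi)^{-C_1}$.
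\end{lemma}

For a bilinear form, the kernel of its restriction to $U$ has index $1/\bias_U(\Psi)$. For a trilinear form, slice rank is at most a constant times analytic rank \citep{akz,cm}. This means that the restriction of $\Psi$ to $U$ is a sum of at most $C_1\log_5(1/\bias_U(\Psi))$ terms, each a linear function of one argument times a bilinear function of the other two. Take the common kernel of these linear functions.

\begin{lemma}[Kneser's theorem for codes, \citealp{mz}]\label{lem_kneser}
Let $W\subseteq\F^\Omega$ be a nonzero subspace, and let
$\mathcal H=\{u\in\F^\Omega:u\circ(W\circ W)\subseteq W\circ W\}$. Then
\[
\dim(W\circ W)\ge2\dim W-\dim\mathcal H.
\]
\end{lemma}

\begin{lemma}[Selberg's expanders, {\citealp[Section~4.4]{lub}}]\label{lem_expander}
Let $\alpha_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\alpha_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. There is an absolute constant $\phi>0$ such that, for every prime $\ell$ and every set $A$ containing at most half of $\mathrm{SL}_2(\F_\ell)$, at least $\phi|A|$ of the edges $\{y,y\alpha_j\}$ have exactly one endpoint in $A$.
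\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem_blocks}}\label{sec:proof_blocks}

\begin{proof}
Every summand will be the restriction of $R_{f,g}$ to a set of entries. The conclusion depends only on absolute values, so we may assume that $f,g\ge0$. It suffices to obtain the error $5\delta$ and then rescale $\delta$.

\emph{Step 1: an energy bound.}
We claim that, for every $A\subseteq\F^n$,
\begin{equation}\label{eq_energy}
\|R_{\mathbf 1_A,g}\|_{2\to2}^8\le|A|\,E(A).
\end{equation}
For a nonnegative vector $u$, put
\[
F_u(s,t)=\sum_xu(x)u(x+s)u(x+t)u(x+s+t).
\]
Let $R=R_{\mathbf 1_A,g}$. The substitution $x=a+b$, $y=a-b$, $s=a'-a$, $t=b'-b$ is a bijection, so
\[
\|R\|_{2\to2}^4\le\sum_{a,a',b,b'}R(a,b)R(a',b)R(a,b')R(a',b')=\sum_{s,t}F_{\mathbf 1_A}(s,t)F_g(s,-t).
\]
Let $w(s)=\sum_xg(x)^2g(x+s)^2$, so that $\sum_sw(s)=1$. Cauchy--Schwarz gives both $F_g(s,t)\le w(s)$ and $F_g(s,t)\le w(t)$. Hence $\sum_{s,t}F_g(s,t)^2\le1$. Also $F_{\mathbf 1_A}\le|A|$ and $\sum_{s,t}F_{\mathbf 1_A}(s,t)=E(A)$. One more application of Cauchy--Schwarz proves \eqref{eq_energy}.

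\emph{Step 2: decomposing $f$.}
Let $J=\lceil\log_2(\sqrt N/\delta)\rceil=O(n/\delta)$. The entries of $f$ that are at most $2^{-J}$ form a vector of norm at most $\delta$. By \eqref{eq_contraction}, they contribute a matrix of norm at most $\delta$. Divide the other entries into the level sets
\[
G_j=\{x:2^{-j-1}<f(x)\le2^{-j}\},\qquad0\le j<J.
\]
Since $|G_j|\le4^{j+1}$, we have $f\le2|G_j|^{-1/2}$ on each nonempty $G_j$.

Put $\kappa=(\delta/(2J))^8$. Start with $A=G_j$ nonempty. While $E(A)\ge\kappa|G_j|^3$, apply Lemma~\ref{lem_pfr} and remove from $A$ its intersection with the resulting coset. Because $E(A)\le|A|^3$, each step removes at least $\kappa^{C_0+1/3}|G_j|$ points. When the process stops, \eqref{eq_energy} shows that the restriction of $f$ to the remaining set $A$ contributes a matrix of norm at most
\[
2|G_j|^{-1/2}\bigl(\kappa|G_j|^4\bigr)^{1/8}=\delta/J.
\]
After discarding a total error of $2\delta$, we are left with at most $K_1=J\kappa^{-C_0-1/3}$ pieces of $f$. Each piece $f'$ is supported on a coset $x_0+V$ and satisfies $f'\le2|V|^{-1/2}$, since $|V|\le|G_j|$.

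\emph{Step 3: decomposing $g$.}
Fix such a piece and put $\delta'=\delta/K_1$. Let $g^0$ be the restriction of $g$ to those cosets of $V$ on which $g$ has norm at most $\delta'$. In any one row or column of $R_{f',g^0}$, the condition $a+b\in x_0+V$ confines $a-b$ to one coset of $V$. By Cauchy--Schwarz, all row and column sums are at most $\delta'$.

Let $g^1$ be the restriction of $g-g^0$ to its entries larger than $1/(\delta'\sqrt{|V|})$. Then $\|g^1\|_1\le\delta'\sqrt{|V|}$, so all row and column sums of $R_{f',g^1}$ are at most $2\delta'$. By Schur's test, discarding these two matrices for every piece $f'$ adds an error of at most $3\delta$.

The rest of $g$ is supported on at most $(\delta')^{-2}$ cosets $y_0+V$. Each of them gives a matrix supported on
\[
\Bigl(\frac{x_0+y_0}2+V\Bigr)\times\Bigl(\frac{x_0-y_0}2+V\Bigr),
\]
with entries at most $2/(\delta'|V|)$. In total there are at most $K_1(\delta')^{-2}$ such matrices, and each is a $(2/\delta')$-block. Both quantities are at most $(2n/\delta)^{O(1)}$. The supports are disjoint because different matrices use disjoint sets of pairs $(a+b,a-b)$.
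\end{proof}

\subsection{Proof of Proposition~\ref{prop_segment}}\label{sec:proof_segment}

\begin{proof}
Write $\nu=\nu(\Phi)$, and apply Lemma~\ref{lem_blocks} to each $R_{f_l,g_l}$. Remove the $L$ error matrices one at a time. Removing entries does not increase their absolute values. Hence \eqref{eq_contraction} and \eqref{eq_domination} show that $S$ changes by at most $L\delta$ in the $2\to2$ norm. By multilinearity, what remains is a sum of at most $K^L$ terms
\[
H=S[B_1,\ldots,B_L],
\]
in which $B_l$ is a $K$-block for some subspace $V_l$.

Fix one nonzero term and define
\[
U_l=V_l\cap V_{l+1},\qquad
U=\bigcap_{l=1}^LV_l,\qquad
\Delta=\sum_{l=1}^{L-1}\bigl(\dim V_l+\dim V_{l+1}-2\dim U_l\bigr),
\]
\[
\beta=\min_{i\in[r]}\bias_U(\Phi_i)^{1/8},\qquad\tau=\beta\,5^{-\Delta/2}\le1.
\]

\emph{Step 1: the entries of $H$.}
Let $\Psi$ be a $j$-linear form with $j\in\{2,3\}$. For any points $x_1,\ldots,x_j$ and functions $\varphi_1,\ldots,\varphi_j$ bounded by one in absolute value,
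\begin{equation}\label{eq_box}
\Bigl|\E_{u_1,\ldots,u_j\in U}\,\chi\bigl(\Psi(x_1+u_1,\ldots,x_j+u_j)\bigr)\prod_{i=1}^j\varphi_i(u_i)\Bigr|^{2^j}\le\bias_U(\Psi).
\end{equation}
To see this, apply Cauchy--Schwarz once for each variable. This removes the functions $\varphi_i$ and replaces each argument $x_i+u_i$ by a difference $u_i-u_i'$, which is uniform in $U$.

In the sum \eqref{eq_segment} defining $H$, each inner variable $a_l$ is confined to the intersection of a coset of $V_l$ and a coset of $V_{l+1}$. This is a coset of $U_l$, and so it is a union of cosets of $U$. Choose $\Phi_i$ attaining the minimum in $\beta$, and fix every variable that is not one of its arguments. The other forms are then constant. No two arguments of $\Phi_i$ have consecutive indices, so $\prod_lB_l(a_l,a_{l-1})$ factors into functions of the individual arguments. Applying \eqref{eq_box} on each product of cosets of $U$ and summing gives
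\[
|H(a_L,a_0)|\le\beta\prod_{l=1}^L\frac K{|V_l|}\prod_{l=1}^{L-1}|U_l|=\frac{K^L\tau}{\sqrt{|V_1||V_L|}}.
\]
The matrix $H$ has at most $|V_L|$ nonzero rows and $|V_1|$ nonzero columns. Therefore
\begin{equation}\label{eq_term}
\|H\|_{2\to2}\le K^L\tau,\qquad\|H\|_{2\to1}\le K^L\sqrt{|V_L|}.
\end{equation}

\emph{Step 2: the size of $V_L$.}
Intersect $V_L$ with $V_{L-1},\ldots,V_1$ in turn. The step involving $V_l$ lowers the dimension by at most $\dim V_{l+1}-\dim U_l$. Hence $|U|\ge5^{-\Delta}|V_L|$. By Lemma~\ref{lem_bias}, each $\Phi_i$ vanishes on a subspace of $U$ of index at most $\beta^{-8C_1}$. All the forms vanish on the intersection of these $r$ subspaces, so
\begin{equation}\label{eq_size}
5^\nu\ge\beta^{8C_1r}\,5^{-\Delta}|V_L|\ge\tau^{8C_1r}|V_L|.
\end{equation}

\emph{Step 3: sorting the terms.}
Let $S''$ consist of the error removed at the start and all terms with $\tau\le\delta K^{-2L}$. By \eqref{eq_term}, $\|S''\|_{2\to2}\le(L+1)\delta$. Let $S'$ be the sum of the other terms. By \eqref{eq_term} and \eqref{eq_size},
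\[
\|S'\|_{2\to1}\le K^{2L}\bigl(K^{2L}/\delta\bigr)^{4C_1r}\,5^{\nu/2}.
\]
Substituting $K=(2n/\delta)^{C_2}$ and $L=6r$ completes the proof.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem_labels} and~\ref{lem_partition}}\label{sec:proof_small}

\begin{proof}[Proof of Lemma~\ref{lem_labels}]
Counting factorizations shows that at most $5^{2a\rho}$ matrices of size $a\times a$ have rank at most $\rho$. Choose the $Z_\lambda$ one at a time. Each earlier choice excludes at most $5^{2b^2/3}$ matrices, and $h\le5^{b^2/3}$, so $h$ choices are possible.

Choose the $Y_\theta$ independently and uniformly. If $\theta\ne\theta'$, then $Y_\theta-Y_{\theta'}^\omega$ is uniform. If $\omega\ne1$, then left multiplication by $\omega$ has no fixed point on $\Gamma\times\Gamma$, so it has at most $|\Gamma|^2/2$ orbits. The kernel of $Y\mapsto Y-Y^\omega$ consists of the matrices that are constant on these orbits. Thus $Y_\theta-Y_\theta^\omega$ is uniform on a subspace of dimension at least $|\Gamma|^2/2$. In both cases, the probability of rank at most $|\Gamma|/5$ is at most $5^{-|\Gamma|^2/10}$. There are at most $|\Gamma|\,4^{h^2|\Gamma|}$ triples $(\theta,\theta',\omega)$, so a union bound succeeds when $\ell$ is large in terms of $h$.
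\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_partition}]
Let $W=V+\F\mathbf 1_\Omega$. Then $W\circ W=W+V\circ V$, and so
\[
\dim(W\circ W)\le\dim W+\ex(V)\le\dim V+\ex(V)+1.
\]
Let $\mathcal H$ be as in Lemma~\ref{lem_kneser}. That lemma gives $\dim\mathcal H\ge\dim W-\ex(V)\ge\dim V-\ex(V)$.

The space $\mathcal H$ contains the constants and is closed under products. Put two points of $\Omega$ in the same part of $\mathcal P$ if every member of $\mathcal H$ takes the same value at both. By interpolation, $\mathcal H$ contains the indicator of every part. Hence $\mathcal H=\mathcal H_{\mathcal P}$, and the number of parts is $\dim\mathcal H$.

Since $\mathbf 1_\Omega\in W\circ W$, we have $\mathcal H\subseteq W\circ W$. The subspace $V$ has codimension at most $\ex(V)+1$ in $W\circ W$. Thus $V\cap\mathcal H$ has codimension at most $\ex(V)+1$ in $\mathcal H$. A bilinear form that vanishes on a subspace of codimension $a$ has rank at most $2a$.
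\end{proof}

\subsection{Proof of Theorem~\ref{thm_gap}}\label{sec:proof_gap}

\begin{proof}
For $m\ge t$, we have $m\le tk\le2m$, so $M=2btk$ satisfies the stated bounds. We begin with two computations that are used in both directions.

Suppose that the forms \eqref{eq_system} vanish on a subspace of $(\F^\Omega)^{13}$. Let $V$ be the span of all the components $v^i$ of its elements, and let $W$ be the span of all the components $w^l$. By multilinearity, $\beta_1,\ldots,\beta_7$ vanish on $V$, and $W\subseteq(V+V\circ V)^\perp$. Conversely, these conditions imply that all the forms vanish on $V^7\times W^6$. The largest admissible $W$ has dimension $3M-\dim V-\ex(V)$. Therefore
\begin{equation}\label{eq_nu}
\nu(\Phi)=18M+\max\bigl\{\dim V-6\ex(V):\beta_1,\ldots,\beta_7\text{ vanish on }V\bigr\}.
\end{equation}

Next let $X_0\subseteq X$, and let $P,Q:X_0\to X$ be injective. For $x\in X_0$, take the indicator of the triple consisting of $x\in X_1$, $Px\in X_2$, and $Qx\in X_3$. On these indicators, $\beta_1$ and $\beta_2$ vanish. The other forms have the following matrices, indexed by $x,x'\in X_0$:
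\begin{equation}\label{eq_entries}
\begin{aligned}
\beta_{2+j}:&\quad I_{\{x'=x\alpha_j\}}-I_{\{Px'=(Px)\alpha_j\}}\qquad(j=1,2),\\
\beta_5:&\quad I_{\{x'=\sigma x\}}-I_{\{Px'=Qx\}},\\
\beta_6:&\quad Y(x,x')-Y'(Px,Px'),\\
\beta_7:&\quad Z'(Px,Px')-Z'(Qx,Qx').
\end{aligned}
\end{equation}

\emph{Proof of (i).}
Take a satisfying assignment, and let $\lambda(e)$ be the value of the variable at occurrence $e$. Each batch then determines a record. Sort these records into a table, and let $\pi u$ be the position of the record of batch $u$. Put $X_0=X$, $P(u,y)=(\pi u,y)$, and $Q=P\sigma$. The matrices of $\beta_3,\ldots,\beta_6$ in \eqref{eq_entries} are zero. For $x=(e,i)$ and $x'=(e',i')$, the entry of $\beta_7$ is
\begin{equation}\label{eq_last}
I_{\{e=e'\}}\,\bigl(Z_{\lambda(e)}-Z_{\lambda(\sigma e)}\bigr)(i,i').
\end{equation}
It is zero because $e$ and $\sigma e$ are occurrences of the same variable. The span $V$ of the $M$ indicators has $\ex(V)=0$, so \eqref{eq_nu} gives $\nu(\Phi)\ge19M$.

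\emph{Proof of (ii).}
Let $\xi=c_0\varepsilon/D$, and suppose that $\nu(\Phi)>(19-\xi)M$ for some table. We construct an assignment that violates $O(D\xi m)$ constraints. All implicit constants below are absolute, and $m$ is large enough that $\xi M\ge1$.

\emph{Step 1: most parts are triples.}
By \eqref{eq_nu}, the seven forms vanish on a subspace $V$ with
\begin{equation}\label{eq_large}
\dim V-6\ex(V)\ge(1-\xi)M.
\end{equation}
Take the partition $\mathcal P$ from Lemma~\ref{lem_partition}. Call a part \emph{balanced} if its intersections with $X_1,X_2,X_3$ have sizes that are congruent modulo $5$. In the basis of indicators, $\beta_1$ and $\beta_2$ are diagonal. Every unbalanced part gives a nonzero diagonal entry in one of them, so there are at most $4\ex(V)+4$ unbalanced parts.

A balanced part either has exactly one point in each copy of $X$ or has at least five points. In particular, there are at most $M$ balanced parts. It follows that
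\[
\dim V-\ex(V)\le M+4\ex(V)+4.
\]
Together with \eqref{eq_large}, this gives $\ex(V)\le\xi M+4$. Thus all seven forms have rank $O(\xi M)$ on $\mathcal H_{\mathcal P}$.

Let $M_3$ count the balanced triples and $M_5$ the other balanced parts. The partition has at least $(1-\xi)M$ parts, so
\[
M_3+M_5\ge(1-O(\xi))M,\qquad3M_3+5M_5\le3M.
\]
Hence $M_3\ge(1-O(\xi))M$. The balanced triples define a set $X_0\subseteq X$ with $|X\setminus X_0|=O(\xi M)$ and injections $P,Q:X_0\to X$. All the matrices in \eqref{eq_entries} have rank $O(\xi M)$.

\emph{Step 2: $P$ moves whole batches.}
Suppose that a matrix of rank $\rho$ has at most two nonzero entries in each row and column. A set of $\rho$ rows spanning its row space meets at most $2\rho$ columns, and all other columns are zero. The matrix therefore has at most $4\rho$ nonzero entries. Apply this to $\beta_3$, $\beta_4$, and $\beta_5$. For all but $O(\xi M)$ points $x\in X$, both sides of each of the following identities are defined and equal:
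\begin{equation}\label{eq_identities}
P(x\alpha_1)=(Px)\alpha_1,\qquad P(x\alpha_2)=(Px)\alpha_2,\qquad Qx=P(\sigma x).
\end{equation}

If $x=(u,y)\in X_0$ and $Px=(u',y')$, give $x$ the color $(u',y'y^{-1})\in[k]\times\Gamma$. Color the points outside $X_0$ arbitrarily from the same set. By \eqref{eq_identities}, only $O(\xi M)$ of the edges $\{x,x\alpha_j\}$ join points of different colors.

Let $(\pi u,\omega_u)$ be a most frequent color in batch $u$. Every other color class occupies at most half of that batch. By Lemma~\ref{lem_expander}, the number of points in these other classes is at most $2/\phi$ times the number of edges of the batch that join different colors. Call $x=(u,y)$ \emph{aligned} if $x\in X_0$ and $Px=(\pi u,\omega_uy)$. Summing over batches shows that all but $O(\xi M)$ points are aligned.

\emph{Step 3: batches receive records of their own type.}
Call a batch \emph{tame} if at least $19/20$ of its points are aligned. All but $O(\xi k)$ batches are tame. Since $P$ is injective, $\pi$ is injective on the tame batches.

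Restrict the matrix of $\beta_6$ to the aligned points of tame batches. It is then block diagonal. The block of batch $u$ is obtained from
\[
Y_{\theta(u)}-Y_{\theta'(\pi u)}^{\omega_u}
\]
by deleting at most $|\Gamma|/20$ rows and as many columns. Call a tame batch \emph{good} if $\theta'(\pi u)=\theta(u)$ and $\omega_u=1$. By Lemma~\ref{lem_labels}, the block of any other tame batch has rank at least $|\Gamma|/10$. The total rank is $O(\xi M)=O(\xi k|\Gamma|)$. Hence all but $O(\xi k)$ batches are good.

For an occurrence $e=(u,j)$ in a good batch, define $\lambda(e)=\lambda'(\pi u,j)$. By the definition of a record, the two values given to each constraint in a good batch satisfy its relation.

\emph{Step 4: the values are consistent.}
Call $x$ \emph{regular} if $x$ and $\sigma x$ are aligned points of good batches and $Qx=P(\sigma x)$. All but $O(\xi M)$ points are regular. On the aligned points of good batches, $P(u,y)=(\pi u,y)$ with $\pi$ injective. The matrix of $\beta_7$ restricted to the regular points is therefore given by \eqref{eq_last}. It is block diagonal, with one block for each occurrence.

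For all but $O(\xi M/b)=O(\xi m)$ occurrences $e$, at least $9b/10$ of the points $(e,i)$ are regular. For such an occurrence, both $\lambda(e)$ and $\lambda(\sigma e)$ are defined. If they differ, Lemma~\ref{lem_labels} shows that its block has rank at least $b/3-b/5$. The total rank is $O(\xi M)$, so this happens for only $O(\xi m)$ occurrences. Thus $\lambda(e)$ and $\lambda(\sigma e)$ are defined and equal for all but $O(\xi m)$ occurrences.

At most $O(\xi m)$ variables have an exceptional occurrence. For every other variable, all its occurrences lie in good batches and have the same value $\lambda(e)$. Assign that value to the variable, and assign the remaining variables arbitrarily. Every constraint between two nonexceptional variables is satisfied. Since each variable occurs at most $D$ times, the assignment violates $O(D\xi m)=O(c_0\varepsilon m)$ constraints. For a sufficiently small absolute constant $c_0$, this is fewer than $\varepsilon m$, which proves (ii).
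\end{proof}

\end{document}
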